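# Asymptotically Exact Minimax Risk for Step Functions with a Minimal Jump in Fractional Sobolev Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Balasubramanian and Polonik study regression over a ball of radius $M$ in the fractional Sobolev space $H^s$, with piecewise constant functions as a leading example. They obtain the rate $r_n=M^2(M^2n)^{-2s/(2s+d)}$. We determine how far this rate can be improved on that example.

Fix $M$ and $0<s<1/2$. Let the noise be standard Gaussian, and let the design density $g$ be Lipschitz and bounded below on a bounded Lipschitz domain. Consider the functions in the ball that take at most $k\le\infty$ unknown values, any two at least $a_n=O(1)$ apart. If $t_n=a_n^2/r_n$ is bounded, the minimax risk remains of order $r_n$. If $t_n\to\infty$, it equals
$$
(1+o(1))\,\frac{(\sup g)^{1-\gamma}}{\kappa_k}\left(\frac{2(1+\gamma)\log t_n}{t_n}\right)^{\gamma}r_n,\qquad \gamma=\frac{2s}{d},
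$$
for both in-sample and integrated squared error. For $d\le2$, the variational constant $\kappa_k$ equals the fractional isoperimetric constant for every $k$. For $d\ge3$, $k\ge3$ and $s$ near $1/2$, it is strictly smaller. For in-sample error, one estimator attains the exact risk without knowing $s$, $M$, $k$ or $a_n$. No linear smoother, and in particular no fractional Laplacian eigenmap projection, improves on the order $r_n$.

## 1 Introduction

Fractional Sobolev spaces of order $s<1/2$ admit discontinuities along irregular interfaces, which makes them a natural model for images and blocky signals. Consider
$$
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$
where the $X_i$ are i.i.d. with law $G$ and density $g$ on $\mathcal X\subset\mathbb R^d$, and the $\varepsilon_i$ are i.i.d. $N(0,1)$, independent of the design. Shi et al. (2024) propose principal component regression with fractional Laplacian eigenmaps (PCR-FLE) for this model. They give upper and lower bounds of order $r_n$ over a ball in $H^s(\mathcal X)$.

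Their motivation is the estimation of piecewise constant and piecewise polynomial functions, but their lower bound concerns the whole ball. It leaves open whether $r_n$ is optimal for the step functions in the ball. We answer this without any assumption on the shape of the pieces. For fixed $M$ and $s<1/2$, and under Assumptions (A1)–(A3) below, our contributions are as follows.

- Theorems 3.1 and 3.4 give the minimax risk, with its leading constant, when the minimal jump $a_n$ is bounded and $a_n^2/r_n\to\infty$. For fixed $a_n=a$ it is asymptotic to
$$
\frac{(\sup g)^{1-2s/d}M^2}{\kappa_k}\left(\frac{4s\log n}{d\,a^2n}\right)^{2s/d}.
$$
The rate $r_n$ can be improved if and only if $a_n^2/r_n\to\infty$ (Corollary 3.5). When $d\ge2$ or $s<1/3$, the pieces may be Lipschitz instead of constant.
- Theorem 3.2 attains this constant adaptively for in-sample error. The same estimator keeps the rate $r_n$ on the whole ball.
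- Theorem 3.6 shows that linear smoothers cannot beat the order $r_n$, even for two-valued functions with a fixed jump. Neither can PCR-FLE with an oracle choice of the number of eigenvectors.
- Theorem 3.8 studies $\kappa_k$. A sharp inequality for step functions shows that the number of levels does not affect the asymptotic risk when $d\le2$. When $d\ge3$, passing from two levels to $k<\infty$ levels multiplies it by a factor that tends to $(k-1)^{1-2/d}$ as $s\uparrow1/2$.

The formula has a simple source. A bump $u$ placed at one of $e^\Lambda$ possible sites cannot be located if $n\int u^2\,dG$ is below $2\Lambda$. The least favorable function spends its seminorm on as many such bumps as it can, and $\kappa_k$ is the smallest cost of one bump. The main work is to show that large pieces, rough interfaces and unknown levels add nothing to first order.

### 1.1 Literature review

The closest work is Shi et al. (2024), which builds on the integer-order theory of Green et al. (2021). Rates for piecewise constant or piecewise smooth functions are known when the interfaces are smooth (Korostelev and Tsybakov, 1993) or the pieces are rectangles (Chatterjee and Goswami, 2021). Fan and Guan (2018) give rates for signals on a graph with a bounded number of cut edges.

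A function in $H^s$ with separated values also lies in $W^{2s,1}$, so work on inhomogeneous smoothness is relevant. For bounded functions with smoothness $2s$ in $L^1$ and $4s<d$, the exponent $2s/d$ appears in the sparse zone of Goldenshluger and Lepski (2014) for density estimation; see also Lepski (2015) for white noise. The analogous rate $n^{-1/d}$ for bounded functions of bounded variation is known up to logarithms (del Álamo et al., 2021; Hu et al., 2022). For a fixed jump and $d\ge2$, our exponent is therefore the one these results suggest. To our knowledge, the exact constant, the transition in $a_n$ and the dependence on $k$ are new.

Exact minimax constants are classical for Sobolev ellipsoids (Pinsker, 1980) and for sparse vectors (Donoho et al., 1992). The threshold $2\Lambda$ and the prior with one spike per group come from the sparse theory; see Johnstone (2019). Our estimator uses block thresholding (Hall et al., 1998), random grid shifts (Coifman and Donoho, 1995), and penalized segmentation (Birgé and Massart, 2001). The adaptive version uses the noise-splitting device found in Nemirovski (2000). The two-level case of our geometric inequality is due to Almgren and Lieb (1989), and Garofalo (2019) computed its constant.

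## 2 Preliminaries and Methodology

### 2.1 Functions with a minimal jump

For measurable $U\subset\mathbb R^d$, put
$$
|u|_U^2=\iint_{U\times U}\frac{(u(x)-u(y))^2}{\|x-y\|^{d+2s}}\,dx\,dy .
$$
We write $\|u\|$ for the Lebesgue $L^2$ norm. The ball $H^s(\mathcal X;M)$ is defined by $\|f\|^2+|f|_{\mathcal X}^2\le M^2$. Throughout, $\gamma=2s/d$.

**Definition 2.1.** Let $k\in\{2,3,\dots,\infty\}$, $a>0$ and $L\ge0$. The class $\mathcal J_k(M,a,L)$ consists of those $f\in H^s(\mathcal X;M)$ for which $\mathcal X$ has a partition into at most $k$ measurable pieces (countably many if $k=\infty$) such that

- $|f(x)-f(y)|\le L\|x-y\|$ when $x,y$ lie in the same piece;
- $|f(x)-f(y)|\ge a-L\|x-y\|$ when they lie in different pieces.

For $L=0$ these are the step functions of the abstract. Their values are unknown and no bound is imposed on them. The class shrinks as $a$ increases. Only $s<1/2$ is of interest, since for larger $s$ a step function of this kind on a connected domain is constant (Brezis, 2002).

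### 2.2 The cost of a bump

Let $\mathcal U_k$ be the set of nonzero $u\in L^2(\mathbb R^d)$ with bounded support that take at most $k$ values, zero included, any two at least $1$ apart. Define
$$
\kappa_k=\inf_{u\in\mathcal U_k}\frac{|u|_{\mathbb R^d}^2}{\|u\|^{2(1-\gamma)}}. \tag{1}
$$
The ratio is invariant under dilations of $\mathbb R^d$. Theorem 3.8 shows that $0<\kappa_k<\infty$ for $0<s<1/2$.

### 2.3 Block thresholding over a segmented background

The estimator uses $\mathcal X$ and a lower bound $g_{\min}$ for $g$. Its parameters are a threshold $\tau$ and two lengths $h\le R$. Both lengths are integer powers of two, below a small constant $h_0(\mathcal X)$.

1. Draw $z$ uniformly from $[0,R)^d$. Form the grids of half-open cubes of sides $h$ and $R$ with a vertex at $z$. Call a cube *interior* if it lies in $\mathcal X$.
2. Attach each point of $\mathcal X$ outside the interior $h$-cubes to the nearest one. The resulting sets $q$ are the *cells*. Give each interior $R$-cube the cells whose $h$-cubes it contains, and attach each remaining cell to the nearest interior $R$-cube. The resulting unions $Q$ are the *blocks*. Ties are broken by a fixed rule. For a cell or block $U$, let $n_U$ be its sample size and $\bar Y_U$ its mean response (zero if $n_U=0$).
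3. Order the $N$ blocks by a Hilbert ordering of the $R$-cubes in a large cube containing $\mathcal X$. In such an ordering, consecutive cubes share a face and each dyadic subcube is an interval. Over all partitions of the blocks into $j\ge1$ intervals, and all $\theta$ constant on these intervals, let $\hat\theta$ minimize
$$
\sum_Q n_Q(\bar Y_Q-\theta_Q)^2+20\,j\log(eN/j).
$$
4. Put $T_Q=\sum_{q\subset Q}n_q(\bar Y_q-\bar Y_Q)^2$. Let $I_Q=1$ if $T_Q>\tau$ and every $q\subset Q$ has $n_q\ge g_{\min}nh^d/2$. Otherwise let $I_Q=0$. Set
$$
\hat f(x)=\hat\theta_Q+I_Q(\bar Y_q-\bar Y_Q),\qquad x\in q\subset Q. \tag{2}
$$

Steps 3 and 4 are performed on the event $\Omega=\{n_Q\ge g_{\min}nR^d/2\text{ for all }Q\}$. Outside $\Omega$, set $\hat f=0$. Risks include the expectation over $z$. By Jensen's inequality, averaging $\hat f$ over $z$ removes the randomization without increasing the risk.

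## 3 Theoretical Results

Write $\|u\|_n^2=n^{-1}\sum_iu(X_i)^2$ and $\|u\|_G^2=\int u^2\,dG$. A statement about $\|\cdot\|_*$ holds for both norms. Let
$$
\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_*^2 .
$$
Constants may depend on the fixed quantities below, but not on $n$ or $f$.

### 3.1 Assumptions

- **(A1)** The domain $\mathcal X$ is bounded, open and connected, with Lipschitz boundary.
- **(A2)** The density $g$ is Lipschitz and $g\ge g_{\min}>0$. We put $g_{\max}=\sup_{\mathcal X}g$.
- **(A3)** The parameters $0<s<1/2$, $M>0$, $2\le k\le\infty$ and $L\ge0$ are fixed, and $(a_n)$ is positive and bounded. If $d=1$ and $s\ge1/3$, then $L=0$.

The first two are the design assumptions of Shi et al. (2024). The last condition in (A3) says that $\gamma<2/(d+2)$ whenever $L>0$. Define
$$
\Lambda_n=(1+\gamma)\log\frac{a_n^2}{r_n},\qquad
\psi_n=\frac{g_{\max}^{1-\gamma}M^2}{\kappa_k}\left(\frac{2\Lambda_n}{na_n^2}\right)^{\gamma}.
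$$
Since $r_n^{1+\gamma}=M^2n^{-\gamma}$, this is the expression in the abstract.

### 3.2 Estimation error of the block estimator

**Theorem 3.1.** *Assume (A1)–(A3) and $a_n^2/r_n\to\infty$. Let $\ell$ be the power of two with $\ell^d\le\Lambda_n/(na_n^2)<(2\ell)^d$. For each $\eta>0$ there are $\delta\in(0,1)$ and a power of two $A$ such that the estimator (2) with*
$$
h=\ell/A,\qquad R=A\ell,\qquad \tau=\lceil2(1+2\delta)^2\Lambda_n\rceil
$$
*satisfies, for all large $n$,*
$$
\sup_{f\in\mathcal J_k(M,a_n,L)}\mathbb E\|\hat f-f\|_*^2\le(1+\eta)\psi_n .
$$

**Theorem 3.2.** *Assume (A1) and (A2). There is an estimator $\tilde f$, depending only on the data, $\mathcal X$ and $g_{\min}$, with the following two properties.*

1. *Whenever (A3) holds and $a_n^2/r_n\to\infty$, we have $\sup_{f\in\mathcal J_k(M,a_n,L)}\mathbb E\|\tilde f-f\|_n^2\le(1+o(1))\psi_n$.*
2. *For each fixed $s\in(0,1)$ and $M>0$, we have $\sup_{f\in H^s(\mathcal X;M)}\mathbb E\|\tilde f-f\|_n^2=O(r_n)$.*

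**Remark 3.3.** Some restriction on $L$ is necessary. If $d=1$, $s>1/3$, $L>0$ and $a$ is fixed, the class contains a Lipschitz ball. Its minimax risk, of order $n^{-2/3}$, is much larger than $\psi_n$.

### 3.3 Lower bounds and minimax optimality

**Theorem 3.4.** *Assume (A1)–(A3) and $a_n^2/r_n\to\infty$. Then*
$$
\mathcal R_n(\mathcal J_k(M,a_n,0))\ge(1-o(1))\psi_n .
$$

**Corollary 3.5.** *Assume (A1)–(A3). If $a_n^2/r_n\to\infty$, then $\mathcal R_n(\mathcal J_k(M,a_n,L))\sim\psi_n=o(r_n)$. If $a_n^2=O(r_n)$, then $\mathcal R_n(\mathcal J_k(M,a_n,L))\asymp r_n$.*

A *linear smoother* has the form $\hat f(x)=\sum_iw_i(x)Y_i$. Its weights may depend on the design and on the class.

**Theorem 3.6.** *Assume (A1) and (A2), and fix $0<s<1/2$ and $M,a>0$. There is $c>0$ such that, for all large $n$:*

1. *Every linear smoother satisfies $\sup_{f\in\mathcal J_2(M,a,0)}\mathbb E\|\hat f-f\|_*^2\ge cr_n$.*
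2. *If $\Pi_K$ projects onto the first $K$ vectors of an orthogonal basis of $\mathbb R^n$ determined by the design, then*
$$
\sup_{f\in\mathcal J_2(M,a,0)}\mathbb E\min_{0\le K\le n}\|\Pi_KY-f\|_n^2\ge cr_n .
$$

**Remark 3.7.** Part 2 covers PCR-FLE for any kernel and bandwidth chosen without the responses, and any rule for $K$. None of our proofs uses the upper bound of Shi et al. (2024). Its failure probability contains the term $n^2e^{-cn\epsilon^{d+4}}$, which does not vanish at the permitted bandwidths $\epsilon$ when $M$ is fixed.

### 3.4 The constant and the number of levels

Let $\omega_d$ be the volume of the unit ball. Balls minimize (1) when $k=2$ (Almgren and Lieb, 1989), and Garofalo (2019) gives
$$
\kappa_2=\frac{d\,\pi^{d/2+s}\,\Gamma(1-2s)}{s\,\Gamma(d/2+1)^{\gamma}\,\Gamma(1-s)\,\Gamma(d/2+1-s)} .
$$
Put
$$
\vartheta=\frac{d\,\omega_d^{1+\gamma}}{s\,\kappa_2}=\frac{\Gamma(1-s)\,\Gamma(d/2+1-s)}{\Gamma(1-2s)\,\Gamma(d/2+1)} .
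$$

**Theorem 3.8.** *Let $0<s<1/2$. Then $0<\kappa_\infty\le\kappa_k\le\kappa_2$, and the following hold.*

1. *If $\vartheta\ge1-2\gamma$, then $\kappa_\infty=\kappa_2$. This is the case for every $s$ when $d\le2$.*
2. *If $d\ge3$, then as $s\uparrow1/2$,*
$$
\frac{\kappa_2}{\kappa_k}\to(k-1)^{1-2/d}\quad(k<\infty),\qquad
\frac{\kappa_2}{\kappa_\infty}\asymp(1-2s)^{-(1-2/d)} .
$$

On the line and in the plane, an asymptotically least favorable prior therefore scatters flat intervals or discs of height $a_n$. For $d\ge3$ and $s$ near $1/2$, bumps with several concentric steps give a larger risk.

## 4 Discussion

For bounded minimal jumps, the rate $r_n$ can be improved exactly when the jump is of larger order than $\sqrt{r_n}$, and only by nonlinear methods. Three questions remain.

- When $a_n^2\asymp r_n$, we obtain the order of the risk but not its constant.
- When $\vartheta<1-2\gamma$ and $k\ge3$, we have no closed form for $\kappa_k$.
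- Adaptation is proved only for in-sample error, and the estimator uses the domain. A sharp estimator built from a neighborhood graph alone would be of interest.

## A Proof of Theorem 3.1

Write $a=a_n$ and $\Lambda=\Lambda_n$. Fix $\delta\in(0,1)$ and a sufficiently large $A$. The constants $c,C$ do not depend on $n,f,z,A$ or $\delta$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $A,\delta$ fixed, uniformly in $f$ and $z$.

Since $e^\Lambda=a^{2+2\gamma}n^\gamma/M^2\to\infty$, we have
$$
\frac\Lambda n\asymp a^2\ell^d,\qquad
\ell^{2s}\asymp\psi_n\asymp a^2\Lambda^\gamma e^{-\Lambda}=o(r_n),\qquad
\Lambda\le C\log n,\qquad n\ell^d\ge c\log n. \tag{3}
$$
The last bound is immediate if $a^2\le1/\log n$. Otherwise it holds because $\Lambda\ge c\log n$ and $a$ is bounded. Also $\ell^{2s}=o(a^2)$, so $\ell=o(a)$. Put $\beta=2L\sqrt d\,R$. Then
$$
\beta=o(a),\qquad\beta^2=o(\ell^{2s}),\qquad\beta^2R^d=o(a^2\ell^d).
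$$

A Lipschitz domain satisfies an interior cone condition, and the $t$-neighborhood of its boundary has volume $O(t)$. This has three consequences.

- Each cell has volume at least $h^d$ and diameter at most $Ch$. The same holds for blocks, with $R$ in place of $h$. Hence $N\le CR^{-d}$, and a block has at most $\nu=\lceil CA^{2d}\rceil$ cells.
- All but $CR^{1-d}$ blocks coincide with their $R$-cubes. We call these blocks *cubic*.
- All but $CR^{1-d}$ pairs of consecutive blocks have $R$-cubes that share a face.

For a cell or block $U$, let $f_U$ be the $G$-average of $f$ on $U$, and put $W_U=\int_U(f-f_U)^2dG$. Since
$$
W_U=\frac1{2G(U)}\iint_{U\times U}(f(x)-f(y))^2\,dG(x)\,dG(y),
$$
we have
$$
W_Q\le CR^{2s}|f|_Q^2,\qquad\sum_QW_Q\le CR^{2s},\qquad\sum_qW_q\le Ch^{2s}. \tag{4}
$$
In particular, errors of size $o(1)W_Q$ on each block sum to $o(\ell^{2s})$.

We first prove three geometric lemmas. The first says that a block with small oscillation is dominated by one piece.

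**Lemma A.1.** *There is $c_0>0$ such that the following holds for large $n$. Let $Q$ be cubic, let $\ell^d\le v\le c_0R^d$, and suppose $W_Q\le a^2v$. Then there are $x_Q\in Q$ and a function $u_Q$, zero outside $Q$, with at most $k$ values, any two at least $a-\beta$ apart, such that:*

1. *$|f-f(x_Q)-u_Q|\le\beta$ on $Q$;*
2. *$\{u_Q\ne0\}$ is the part of $Q$ outside the piece containing $x_Q$, and its volume is at most $Cv\le R^d/2$;*
3. *$|u_Q|_Q^2\le(1+o(1))|f|_Q^2$;*
4. *$u_Q(x)^2\le Cv^{-1}\int_{Q\cap B(x,Cv^{1/d})}(f(x)-f(y))^2dy$ for $x\in Q$.*

*Consequently,*
$$
\|u_Q\|^2\le Cv^\gamma|f|_Q^2,\qquad W_Q\le Cv^\gamma|f|_Q^2+C\beta^2R^d. \tag{5}
$$

*Proof.* Mark one point of $Q$ in each piece that meets $Q$. On each such piece, let $f^\circ$ be the value of $f$ at its marked point. Then $|f-f^\circ|\le\beta$ on $Q$, and the marked values are at least $a-\beta$ apart. Let $x_Q$ be a marked point whose value is nearest to $f_Q$, and put $u_Q=(f^\circ-f(x_Q))\mathbf 1_Q$. This gives part 1.

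Outside the piece of $x_Q$ we have $|f-f_Q|\ge(a-\beta)/2-\beta\ge a/3$. Chebyshev's inequality gives part 2.

If $x,y\in Q$ lie in different pieces, then $|f(x)-f(y)|\ge a-\beta$. Hence
$$
|u_Q(x)-u_Q(y)|\le|f(x)-f(y)|+2\beta\le(1+o(1))|f(x)-f(y)| .
$$
If they lie in the same piece, the left side is zero. This gives part 3.

For $x\in Q$ and $t\le R$, the set $Q\cap B(x,t)$ has volume at least $ct^d$. Take $t=C_1v^{1/d}$ with $C_1$ large, and then $c_0$ small enough that $t\le R$. By part 2, $u_Q$ vanishes on a subset of $Q\cap B(x,t)$ of volume at least $v$. Averaging the squared inequality above over $y$ in that subset gives part 4.

Integrating part 4 gives the first bound in (5). The second follows from part 1 and $W_Q\le\int_Q(f-f(x_Q))^2dG$. ∎

The next lemma produces the sharp constant.

**Lemma A.2.** *If $\Lambda/n\le w\le64\Lambda/n$, then*
$$
\mathbb E_z\sum_{Q:\,W_Q\le w}W_Q\le(1+CA^{-2s}+o(1))\,\frac{g_{\max}^{1-\gamma}M^2}{\kappa_k}\Big(\frac w{a^2}\Big)^\gamma .
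$$

*Proof.* Noncubic blocks contribute at most $CR^{1-d}w\le C\ell=o(\ell^{2s})$. From now on, sums run over cubic blocks with $W_Q\le w$. Apply Lemma A.1 with $v=w/a^2\asymp\ell^d$, and put $\mu_Q=\int u_Q^2dG$. By part 1,
$$
\Big(\sum W_Q\Big)^{1/2}\le\Big(\sum\mu_Q\Big)^{1/2}+\beta . \tag{6}
$$
Part 2 and Cauchy–Schwarz give $(\int u_Q\,dG)^2/G(Q)\le CA^{-d}\mu_Q$. Therefore
$$
(1-CA^{-d})\mu_Q\le\min_{t\in\mathbb R}\int_Q(u_Q-t)^2dG\le\big(\sqrt{W_Q}+\beta\sqrt{G(Q)}\big)^2\le(1+o(1))w .
$$
Applying (1) to $u_Q/(a-\beta)$ yields
$$
\|u_Q\|^2\le\kappa_k^{-1}\left(\frac{\|u_Q\|^2}{(a-\beta)^2}\right)^{\gamma}|u_Q|_{\mathbb R^d}^2 .
$$
The density varies by a factor $1+o(1)$ on $Q$, and $\gamma<1$. Hence
$$
\mu_Q\le(1+CA^{-d}+o(1))\,\kappa_k^{-1}g_{\max}^{1-\gamma}(w/a^2)^\gamma\,|u_Q|_{\mathbb R^d}^2 . \tag{7}
$$

It remains to bound the seminorm created by cutting at $\partial Q$. Let $t_z(x)$ be the distance from $x$ to the hyperplanes of the $R$-grid, and put
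$$
\phi(x)=\ell^{-d}\int_{\mathcal X\cap B(x,C\ell)}(f(x)-f(y))^2dy .
$$
The function $\phi$ does not depend on $z$, and $\int_{\mathcal X}\phi\le C\ell^{2s}$. Parts 3 and 4 give
$$
|u_Q|_{\mathbb R^d}^2=|u_Q|_Q^2+2\int_Q\int_{Q^c}\frac{u_Q(x)^2}{\|x-y\|^{d+2s}}\,dy\,dx\le(1+o(1))|f|_Q^2+C\int_Q\phi\,t_z^{-2s}.
$$
Since $2s<1$, we have $\mathbb E_z\,t_z(x)^{-2s}\le CR^{-2s}$ for every $x$. Thus
$$
\mathbb E_z\sum|u_Q|_{\mathbb R^d}^2\le(1+o(1))M^2+CA^{-2s}.
$$
Combine this with (6) and (7). ∎

The third lemma shows that the block averages are cheap to estimate.

**Lemma A.3.** *For each $f$ and $z$ there is a vector $\theta$, constant on each of $j$ intervals partitioning the blocks, such that*
$$
\sum_QG(Q)(\theta_Q-f_Q)^2+\frac{j\log(eN/j)}n\le\big(CA^{-(d-2s)/2}+o(1)\big)\ell^{2s}.
$$

*Proof.* Put $v_0=A^{d/2}\ell^d\le c_0R^d$ and
$$
j_0=a^{-2}v_0^{\gamma-1}=A^{-(d-2s)/2}a^{-2}\ell^{2s-d}.
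$$
Call a block *calm* if it is cubic and $W_Q\le a^2v_0$. For a calm block, apply Lemma A.1 with $v=v_0$, and call the piece containing $x_Q$ *dominant*. Cut the ordered list of blocks in the following places.

*Before and after each block that is not calm.* A cubic block of this kind has $|f|_Q^2\ge ca^2v_0^{1-\gamma}$. If $W_Q\le c_0a^2R^d$, this follows from (5) with $v=W_Q/a^2$. Otherwise it follows from (4). There are thus at most $Cj_0$ such blocks. The noncubic blocks number $O(R^{1-d})=o(j_0)$.

*Between consecutive calm blocks that share no face.* There are $O(R^{1-d})=o(j_0)$ such pairs.

*Between consecutive calm blocks $Q,Q'$ that share a face and have different dominant pieces.* Here $|f(x)-f(y)|\ge a-\beta$ on at least a quarter of $Q\times Q'$. This product contributes at least $ca^2R^{d-2s}\ge ca^2v_0^{1-\gamma}$ to $|f|_{\mathcal X}^2$. The products are disjoint, so there are at most $Cj_0$ such pairs.

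*If $L>0$, between the dyadic subcubes of some side $S\asymp n^{-1/(d+2)}$.* By (3), $R=o(S)$, $\ell^{2s}\ge cn^{-\gamma}$, and $j_0\ge cA^{-d}n^{1-\gamma}/\log n$. Since $\gamma<2/(d+2)$, this makes $O(S^{-d})=o(j_0)$ cuts, and $S^2=o(\ell^{2s})$.

In total $j\le Cj_0$. By (3), $\ell^{-d}/j_0$ tends to infinity and is at most $CA^de^\Lambda$. Also $N\le N':=C\ell^{-d}$, and $x\log(eN'/x)$ increases on $(0,N']$. For large $n$ we obtain
$$
j\log(eN/j)/n\le Cj_0\Lambda/n\le CA^{-(d-2s)/2}\ell^{2s}.
$$

Set $\theta_Q=f_Q$ on blocks that are not calm. On each interval of calm blocks, let $\theta$ equal $f(x_{Q_1})$, where $Q_1$ is its first block. The blocks of this interval have the same dominant piece. Hence $\theta_Q-f(x_Q)$ is zero if $L=0$, and is $O(S)$ otherwise. Finally, for a calm block, Cauchy–Schwarz and (5) give
$$
G(Q)(f_Q-f(x_Q))^2\le2\beta^2G(Q)+C\frac{v_0}{R^d}\|u_Q\|^2\le2\beta^2G(Q)+CA^{-(d-2s)/2}\ell^{2s}|f|_Q^2 .
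$$
Summing over $Q$ proves the lemma. ∎

We also use a standard oracle inequality.

**Lemma A.4** (Birgé and Massart, 2001, Theorem 2). *Let $Z\sim N(\mu,I)$. Take finitely many subspaces $S_m$ of dimensions $D_m\ge1$, and weights $x_m\ge0$ with $\sum_me^{-x_mD_m}\le1$. Suppose $\mathrm{pen}(m)\ge2D_m(1+\sqrt{2x_m})^2$. Then the penalized least squares estimator satisfies*
$$
\mathbb E\|\hat\mu-\mu\|^2\le C\min_m\{\operatorname{dist}(\mu,S_m)^2+\mathrm{pen}(m)\}
$$
*with an absolute constant $C$.*

Given a design in $\Omega$, the lemma applies to $Z=(\sqrt{n_Q}\,\bar Y_Q)_Q$ and the penalty of Step 3. Indeed, there are at most $(eN/j)^j$ partitions into $j$ intervals, so we may take $x_m=1+\log(eN/j)$.

*Proof of Theorem 3.1.* The event $\Omega^c$ implies the same event for the counts of $X_2,\dots,X_n$. By Chernoff's bound and (3), the latter has probability at most $n^{-2}$ when $A$ is large. It is independent of $X_1$. By exchangeability, $\Omega^c$ contributes at most $n^{-2}\|f\|_G^2=o(\ell^{2s})$ to either risk.

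On $\Omega$, write $\hat f-f=e_1+e_2-e_3-e_4$, where on $q\subset Q$
$$
\begin{aligned}
e_1&=\hat\theta_Q-f_Q,& e_2&=I_Q\big[(\bar Y_q-\bar Y_Q)-(f_q-f_Q)\big],\\
e_3&=(1-I_Q)(f_q-f_Q),& e_4&=f-f_q .
\end{aligned}
$$
By (4), $\mathbb E\|e_4\|_*^2\le CA^{-2s}\ell^{2s}$. For the other terms we condition on $z$ until the last step.

Let $\bar f_U$ and $\bar\varepsilon_U$ denote sample means. Conditioning on $n_U$ gives
$$
\mathbb E\,n_U(\bar f_U-f_U)^2\le W_U/G(U). \tag{8}
$$
With sums over $q\subset Q$, define
$$
V_Q=\sum G(q)(f_q-f_Q)^2=W_Q-\sum W_q,\qquad \hat V_Q=\sum\frac{n_q}n(f_q-f_Q)^2,
$$
$$
\rho_Q^2=\sum\frac{n_q}n\big[(\bar f_q-f_q)-(\bar f_Q-f_Q)\big]^2,\qquad\xi_Q^2=\sum n_q(\bar\varepsilon_q-\bar\varepsilon_Q)^2 .
$$
Given the design, $\xi_Q^2$ is chi-squared with at most $\nu$ degrees of freedom. Since $nh^d\to\infty$, (8) and the binomial variance give
$$
\mathbb E\rho_Q^2+\mathbb E|\hat V_Q-V_Q|\le o(1)W_Q . \tag{9}
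$$
The triangle inequality gives
$$
\Big|\sqrt{T_Q/n}-\hat V_Q^{1/2}\Big|\le\rho_Q+\xi_Q/\sqrt n . \tag{10}
$$

*The background.* On $\Omega$ we have $G(Q)\le Cn_Q/n$. Lemma A.4 and (8) show that, for any nonrandom $\theta$ constant on $j$ intervals,
$$
\mathbb E\big[\|e_1\|_*^2\mathbf 1_\Omega\big]\le C\Big\{\sum_QG(Q)(\theta_Q-f_Q)^2+\frac{j\log(eN/j)}n+\frac{\sum_QW_Q}{nR^d}\Big\}. \tag{11}
$$
By Lemma A.3, this is at most $(CA^{-(d-2s)/2}+o(1))\ell^{2s}$.

*Retained blocks.* If $I_Q=1$, then $G(q)\le Cn_q/n$ for all $q\subset Q$. Hence
$$
\|e_2\|_*^2\le C\sum_Q\big(\rho_Q^2+I_Q\xi_Q^2/n\big).
$$
By (10), $I_Q=1$ implies that $\xi_Q^2>2(1+\delta)^2\Lambda$ or that $\hat V_Q^{1/2}+\rho_Q\ge\delta\sqrt{2\Lambda/n}$. The second event depends only on the design. By Markov's inequality, its probability is at most $CnW_Q/(\delta^2\Lambda)$. Since $\nu$ is fixed, for large $n$
$$
\frac{\mathbb E[I_Q\xi_Q^2]}n\le\frac{\mathbb E\big[\chi_\nu^2\,\mathbf 1\{\chi_\nu^2>2(1+\delta)^2\Lambda\}\big]}n+\frac{C\nu W_Q}{\delta^2\Lambda}\le\frac{e^{-\Lambda}}n+o(1)W_Q .
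$$
By (3), $Ne^{-\Lambda}/n\le Ca^2e^{-\Lambda}/\Lambda=o(\ell^{2s})$. Thus $\mathbb E\|e_2\|_*^2=o(\ell^{2s})$.

*Discarded blocks.* By (9), for either norm,
$$
\mathbb E\|e_3\|_*^2\le\sum_QV_Q\,\mathbb P(I_Q=0)+o(\ell^{2s}).
$$
Put $w=2(1+3\delta)^2\Lambda/n$, and suppose $V_Q>w$. For large $n$ we have $\sqrt{\tau/n}\le(1-\delta/5)\sqrt{V_Q}$. By (10), $T_Q\le\tau$ then implies
$$
|\hat V_Q-V_Q|^{1/2}+\rho_Q+\xi_Q/\sqrt n\ge(\delta/5)\sqrt{V_Q}.
$$
Markov's inequality and (9) give
$$
V_Q\,\mathbb P(T_Q\le\tau)\le C\delta^{-2}\big(o(1)W_Q+\nu/n\big)=o(1)W_Q,
$$
because $1/n\le W_Q/\Lambda$. The probability that some cell of $Q$ fails the sample size condition is at most $C\nu/(nh^d)=o(1)$. Blocks with $V_Q>w$ therefore contribute $o(\ell^{2s})$.

If $V_Q\le w$, then either $W_Q\le(1+\delta)w$ or $\sum_{q\subset Q}W_q\ge\delta V_Q$. Hence
$$
\sum_{V_Q\le w}V_Q\le\sum_{W_Q\le(1+\delta)w}W_Q+C\delta^{-1}h^{2s}.
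$$
Averaging over $z$ and applying Lemma A.2, we obtain
$$
\mathbb E\|e_3\|_*^2\le\big((1+3\delta)^{3\gamma}+C\delta^{-1}A^{-2s}+o(1)\big)\psi_n .
$$
Combine the four bounds by Minkowski's inequality. Choosing first $\delta$ small and then $A$ large proves the theorem. ∎

## B Proof of Theorem 3.2

First let $f\in H^s(\mathcal X;M)$ with any $s\in(0,1)$, and take $h=R\asymp n^{-1/(2s+d)}$. Each block is one cell, so $e_2=e_3=0$. The treatment of $\Omega^c$ and the bounds (4) and (11) did not use the jump condition or $s<1/2$. With $\theta_Q=f_Q$ and $j=N$, they give
$$
\mathbb E\|\hat f-f\|_*^2\le C(R^{2s}+N/n)\le Cr_n . \tag{12}
$$

Now put $\alpha=1/\log n$ and $\sigma=\sqrt{1+\alpha^2}$. Draw an independent $Z\sim N(0,I_n)$, and set $Y'=Y+\alpha Z$ and $Y''=Y-Z/\alpha$. The noise vectors of $Y'$ and $Y''$ are independent.

Apply (2) to $Y'/\sigma$ and multiply the result by $\sigma$. Do this for all dyadic $n^{-1/d}\le h\le R\le h_0$ and all $\tau\in\{1,\dots,n\}$. For large $n$ this gives at most $n^2$ candidates. Let $\tilde f$ be the candidate nearest to $Y''$ in $\|\cdot\|_n$.

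Let $\varepsilon''$ be the noise of $Y''$. Let $\zeta$ be the maximum of $|\langle\varepsilon'',F-F'\rangle_n|/\|F-F'\|_n$ over pairs of candidates that differ on the design, or zero if there are none. The Gaussian maximal inequality gives $\mathbb E\zeta^2\le C(\log n)^3/n$. For each candidate $F$,
$$
\|\tilde f-f\|_n^2-\|F-f\|_n^2\le2\langle\varepsilon'',\tilde f-F\rangle_n\le2\zeta\big(\|\tilde f-f\|_n+\|F-f\|_n\big).
$$
Thus $\|\tilde f-f\|_n\le\|F-f\|_n+2\zeta$. Moreover, $\mathbb E\zeta^2$ is negligible compared with $r_n$, and with $\psi_n\ge cn^{-\gamma}$ when (A3) holds.

Part 2 now follows from (12). For part 1, note that $f/\sigma\in\mathcal J_k(M,a_n/\sigma,L)$. Replacing $a_n$ by $a_n/\sigma$ changes $\psi_n$ by a factor $1+o(1)$. For each $\eta>0$, the estimator of Theorem 3.1 is among the candidates for all large $n$. Let $\eta\downarrow0$. Averaging over the auxiliary randomness gives a nonrandomized estimator with the same bounds. ∎

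## C Proofs of Theorem 3.4 and Corollary 3.5

If $u,v\ge0$ and $uv=0$, then
$$
(u(x)-u(y))(v(x)-v(y))=-u(x)v(y)-u(y)v(x)\le0 .
$$
Consequently,
$$
|u+v|_{\mathbb R^d}^2\le|u|_{\mathbb R^d}^2+|v|_{\mathbb R^d}^2\le|u-v|_{\mathbb R^d}^2 . \tag{13}
$$

**Lemma C.1.** *The infimum in (1) may be restricted to bounded nonnegative functions.*

*Proof.* By (13) and the subadditivity of $t^{1-\gamma}$, either the positive or the negative part of $u$ has a ratio no larger than that of $u$. That part lies in $\mathcal U_k$. If it is unbounded, truncate it at one of its own values and let that value tend to infinity. The truncations lie in $\mathcal U_k$, have no larger seminorm, and converge in $L^2$. ∎

*Proof of Theorem 3.4.* Fix $\delta\in(0,1)$. Choose a bounded nonnegative $u\in\mathcal U_k$ whose ratio in (1) is at most $(1+\delta)\kappa_k$. Choose a cube $U\subset\mathcal X$ on which $g\ge(1-\delta)g_{\max}$. Constants in this proof may depend on these choices. Define $\rho$ and $m$ by
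$$
ng_{\max}a^2\rho^d\|u\|^2=2(1-\delta)\Lambda,\qquad
m=\left\lfloor\frac{(1-\delta)M^2}{a^2\rho^{d-2s}|u|_{\mathbb R^d}^2}\right\rfloor . \tag{14}
$$
Then $\rho\asymp\ell\to0$ and $m\to\infty$.

The cube $U$ contains order $\rho^{-d}$ disjointly supported translates of $a\,u(\cdot/\rho)$. Arrange $mJ$ of them as $u_{bj}$, with $b\le m$ and $j\le J$, where by (3)
$$
J\asymp a^2\rho^{-2s}\asymp e^\Lambda\Lambda^{-\gamma}.
$$
Choose $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,J\}$, and put $f=\sum_bu_{bj_b}$. This function has at most $k$ values, any two at least $a$ apart. By (13), for large $n$,
$$
\|f\|^2+|f|_{\mathcal X}^2\le ma^2\big(\rho^d\|u\|^2+\rho^{d-2s}|u|_{\mathbb R^d}^2\big)\le M^2 .
$$
The prior is thus supported on $\mathcal J_k(M,a,0)$.

Fix $b$. Let $\mathbb P_j$ be the law of the data given $j_b=j$, and let $\mathbb P_0$ be their law when the bump of group $b$ is deleted. Since the supports are disjoint,
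$$
Z_j:=\frac{d\mathbb P_j}{d\mathbb P_0}=\exp\sum_i\Big(u_{bj}(X_i)Y_i-\tfrac12u_{bj}(X_i)^2\Big).
$$
The posterior probability that $j_b=j$ is $p_{bj}=Z_j/\sum_{j'}Z_{j'}$.

Under $\mathbb P_j$, the variable $\log Z_j$ has mean $n\|u_{bj}\|_G^2/2\le(1-\delta)\Lambda$. Its variance is $O(\Lambda)$, because $au$ is uniformly bounded. Split according to whether $\log Z_j\le(1-\delta/2)\Lambda$. Chebyshev's inequality gives
$$
\mathbb E\,p_{bj_b}=\frac1J\sum_j\mathbb E_j\,p_{bj}\le\frac{e^{(1-\delta/2)\Lambda}}J\sum_j\mathbb E_0\,p_{bj}+O(1/\Lambda)=o(1),
$$
uniformly in $b$, since $\sum_jp_{bj}=1$.

For either loss the Bayes rule is the posterior mean, which equals $p_{bj}u_{bj}$ on the support of $u_{bj}$. Its loss is at least
$$
\sum_b(1-p_{bj_b})^2\|u_{bj_b}\|_*^2 .
$$
Now $n\|u_{bj}\|_G^2\ge2(1-\delta)^2\Lambda$, while $n\|u_{bj}\|_n^2$ has mean $n\|u_{bj}\|_G^2$ and variance $O(\Lambda)$. The Bayes risk is therefore at least $(1-o(1))\,2m(1-\delta)^2\Lambda/n$. By (14) and the choice of $u$, this is at least
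$$
(1-o(1))\,\frac{(1-\delta)^{2+\gamma}}{1+\delta}\,\psi_n .
$$
Let $\delta\downarrow0$. ∎

*Proof of Corollary 3.5.* The first assertion combines Theorems 3.1 and 3.4. In the second, the upper bound is (12).

For the lower bound, suppose that $\mathcal R_n(\mathcal J_k(M,a_n,L))/r_n=\eta_n\to0$ along a subsequence. Choose $t_n\to\infty$ so slowly that $t_nr_n=O(1)$ and, along that subsequence, $\eta_n=o((\log t_n/t_n)^\gamma)$. Eventually $\mathcal J_k(M,\sqrt{t_nr_n},0)\subset\mathcal J_k(M,a_n,L)$. Theorem 3.4 for the smaller class gives a contradiction. ∎

## D Proof of Theorem 3.6

Put $\rho=n^{-1/(2s+d)}$, and take $N\asymp\rho^{-d}$ disjoint cubes $U_j\subset\mathcal X$ of side $\rho$. Let $m=\lfloor c\rho^{2s-d}\rfloor$. Let $\omega\in\{0,1\}^N$ indicate a uniformly chosen subset of size $m$, and put $f=a\sum_j\omega_j\mathbf 1_{U_j}$. By (13), $f\in\mathcal J_2(M,a,0)$ if $c$ is small.

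Put $p=m/N\asymp r_n\asymp(n\rho^d)^{-1}$ and $p'=(m-1)/(N-1)\le p$. For large $n$,
$$
\mathbb E\,\omega\omega^{\mathsf T}=p(1-p')I+pp'\mathbf 1\mathbf 1^{\mathsf T}\succeq\tfrac p2I . \tag{15}
$$
By Chernoff's bound, with probability tending to one every cube has sample size $n_j\asymp n\rho^d$. We condition on such a design.

For part 1, the risk of a linear smoother is a constant plus a nonnegative quadratic form in $\omega$. By (15), its prior average is at least its average under $\omega\sim N(0,\frac p2I)$. With $v=a^2p/2$, the latter is at least the Gaussian Bayes risk
$$
\sum_j\|\mathbf 1_{U_j}\|_*^2\,\frac v{1+vn_j}\asymp r_n .
$$

For part 2, put $K_0=\lfloor c_2\rho^{-d}\rfloor$. The projections are nested, so for every $K$,
$$
\|\Pi_KY-f\|_n^2\ge\min\big\{\|f-\Pi_{K_0}f\|_n^2,\ \|\Pi_{K_0}\varepsilon\|_n^2\big\}.
$$
We have $\|f\|_n^2\ge c_1p$ for every $\omega$. The vectors $\mathbf 1_{U_j}$ are orthogonal, so (15) gives
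$$
\mathbb E_\omega\|\Pi_{K_0}f\|_n^2\le a^2pK_0\max_j\|\mathbf 1_{U_j}\|_n^2+a^2p^2\le c_1p/4
$$
for small $c_2$ and large $n$. By Markov's inequality, the first term of the minimum is at least $c_1p/2$ with probability at least $1/2$. The second is at least $K_0/(2n)\asymp r_n$ with probability tending to one. ∎

## E Proof of Theorem 3.8

Symmetric decreasing rearrangement preserves the values and the $L^2$ norm of a nonnegative function, and does not increase $|\cdot|_{\mathbb R^d}$ (Almgren and Lieb, 1989; Frank and Seiringer, 2008, Theorem A.1). By Lemma C.1, it suffices to consider
$$
u=\sum_{j=1}^Jb_j\mathbf 1_{B_j},\qquad b_j\ge1,
$$
where $J\le k-1$ is finite and the $B_j$ are concentric balls of volumes $V_j$. Put $m_{ij}=\min(V_i,V_j)$ and $M_{ij}=\max(V_i,V_j)$. Then
$$
\|u\|^2=\sum_{i,j}b_ib_jm_{ij},\qquad|u|_{\mathbb R^d}^2=\sum_{i,j}b_ib_jE_{ij},
$$
where $E$ is symmetric and, for $B_j\subset B_i$,
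$$
E_{ij}=2\int_{B_j}\int_{B_i^c}\|x-y\|^{-d-2s}\,dy\,dx .
$$

*Lower bounds for $\kappa_k$.* The inner integral can only decrease if $B_i$ is replaced by the ball of equal volume centered at $x$. Hence
$$
E_{ij}\ge\frac{d\,\omega_d^{1+\gamma}}s\,m_{ij}M_{ij}^{-\gamma}=\kappa_2\vartheta\,m_{ij}M_{ij}^{-\gamma},\qquad E_{jj}=\kappa_2V_j^{1-\gamma}.
$$
Put $D=\sum_jb_j^2V_j^{1-\gamma}$ and $S=\sum_{i,j}b_ib_jm_{ij}M_{ij}^{-\gamma}$. Then $S\ge D$, $\vartheta\le1$, and
$$
|u|_{\mathbb R^d}^2/\kappa_2\ge(1-\vartheta)D+\vartheta S\ge\max(D,\vartheta S). \tag{16}
$$
Since $\|u\|\le\sum_jb_jV_j^{1/2}$ and $b_j\ge1$,
$$
\|u\|^{2(1-\gamma)}\le J^{(1-2\gamma)_+}D . \tag{17}
$$
If $\gamma\ge1/2$, then (16) and (17) already give $\kappa_\infty=\kappa_2$.

Suppose $\gamma<1/2$, and put $p=\gamma/(1-\gamma)\in(0,1)$. Because $b_j\ge1$, we have $D^2\ge\sum_{i,j}b_ib_j(m_{ij}M_{ij})^{1-\gamma}$. Hölder's inequality gives
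$$
(D^2)^pS^{1-p}\ge\sum_{i,j}b_ib_j\,m_{ij}^{1-\gamma p}M_{ij}^{\gamma p}\ge\|u\|^2 .
$$
Raising this to the power $1-\gamma$ yields
$$
D^{2\gamma}S^{1-2\gamma}\ge\|u\|^{2(1-\gamma)}. \tag{18}
$$
From (16)–(18),
$$
\kappa_\infty\ge\vartheta^{1-2\gamma}\kappa_2>0,\qquad\kappa_k\ge(k-1)^{2\gamma-1}\kappa_2\quad(k<\infty). \tag{19}
$$
If $\vartheta\ge1-2\gamma$, then
$$
(1-\vartheta)D+\vartheta S\ge2\gamma D+(1-2\gamma)S\ge D^{2\gamma}S^{1-2\gamma},
$$
so (16) and (18) give $\kappa_\infty=\kappa_2$.

For $d=1$, we have $\vartheta=4^s(1-2s)\ge1-2\gamma$. For $d=2$, the beta integral gives
$$
\vartheta=(1-2s)(1-s)\int_0^1x^{-s}(1-x)^{-s}dx\ge(1-2s)(1-s)\int_0^1x^{-s}dx=1-2\gamma .
$$
This proves part 1.

*Upper bounds for $d\ge3$.* Let $1/4\le s<1/2$. From now on, constants do not depend on $s$. The explicit formulas give $\kappa_2\asymp(1-2s)^{-1}$ and $\vartheta\asymp1-2s$.

Fix $\eta\in(0,1]$. Take $b_j=1$, and let $B_j$ have radius $1+\eta j/J$. For $i\ne j$, the inequality $x^{-2s}\le1+1/x$ gives
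$$
E_{ij}\le C\int_0^2\big(t+\eta|i-j|/J\big)^{-2s}dt\le C\log\frac{eJ}{\eta|i-j|}.
$$
These terms sum to at most $C_\eta J^2$. Since $\|u\|^2\ge\omega_dJ^2$,
$$
\kappa_{J+1}\le(1+\eta)^dJ^{2\gamma-1}\kappa_2+C_\eta J^{2\gamma}.
$$
For finite $k$, take $J=k-1$. Let $s\uparrow1/2$ and then $\eta\downarrow0$. Together with (19), this gives $\kappa_k/\kappa_2\to(k-1)^{2/d-1}$.

For $k=\infty$, take $\eta=1$ and $J=\lceil(1-2s)^{-1}\rceil$. This gives $\kappa_\infty\le C(1-2s)^{-2/d}$. By (19),
$$
\kappa_\infty\ge c(1-2s)^{-4s/d}\ge c'(1-2s)^{-2/d}.
$$
Since $\kappa_2\asymp(1-2s)^{-1}$, part 2 follows. ∎
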